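\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}

\title{Potential outcomes for decision-theoretic causal models\\ in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A decision-theoretic (DT) causal model supplies one distribution for each treatment regime. With finitely many decision times it can be represented by potential outcomes. In continuous time the usual representation breaks down, even for a Brownian motion whose drift is the dose.

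We show that potential outcomes nevertheless exist for systems of diffusions and marked point processes with measurable, path-dependent drifts and intensities. A single system of structural equations, with one independent error per process, is uniquely solvable and has the correct law in every non-explosive regime whose drifts and intensities have one-sided limits in time, and in any prescribed countable set of further non-explosive regimes. It satisfies functional consistency and strong sequential ignorability.

We also show that the errors cannot in general be made to arrive in real time. In the Brownian example there is a regime for which, in every representation, the past of one world carries information about the future of another.
\end{abstract}

\section{Introduction}

Dawid \cite{dawid20} builds statistical causality from a family of distributions, one for each regime, linked by distributional consistency and ignorability. The potential outcome (PO) approach postulates more: responses $Y(a)$ to all treatments $a$, defined together, with the observed response given by $Y=Y(A)$. Does this extra structure restrict the regime distributions?

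For a single unit followed over finitely many decision times it does not. We can generate each variable from its predecessors and a fresh uniform error. This is why a causal Bayesian network always has a functional representation \cite[\S11.2]{dawid20}. Gill and Robins \cite{gr} established that, in discrete time, the counterfactual assumptions behind $g$-computation come ``for free''.

Dawid ends by pointing to dynamic regimes as needing further foundational work. When such a regime operates in continuous time, the question above becomes substantial. The DT side is unproblematic, since Girsanov's theorem defines the law of each regime. But there is no first time step from which to start generating potential outcomes, and treatment and response may each react to the other without delay. Existing constructions rely on point process data, for which one can proceed from event to event \cite{visit}, or on differential equations with unique strong solutions \cite{sh,bm}. Tsirelson's equation \cite{ts75} shows that strong solutions can be lost merely by choosing a bounded feedback rule.

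Our main result, Theorem~\ref{thm:exist}, constructs potential outcomes for general interacting diffusions and point processes. It assumes no continuity in the dependence of a process on the past. It thus extends the conclusion of Gill and Robins to this setting, with independent errors and individual-level exclusion restrictions included.

Our second result, Theorem~\ref{thm:fatal}, shows that one feature of the discrete-time construction cannot be retained. Fresh errors at each time imply a certain cross-world independence. In discrete time this puts no constraint on the regime distributions. In continuous time it is incompatible with the simplest DT model.

\subsection*{Plan of paper}
Section~\ref{sec:dt} sets out the DT model. In \S\ref{sec:po} we define a PO representation and explain why the obvious candidate fails. The existence theorem is stated in \S\ref{sec:exist}, and the impossibility theorem is proved in \S\ref{sec:fatal}. Section~\ref{sec:noise} shows that existence can fail when the response has no noise. Related work is considered in \S\ref{sec:comp}, and \S\ref{sec:disc} concludes. Appendix~\ref{sec:proof} proves Theorem~\ref{thm:exist}.

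\section{The DT approach in continuous time}
\label{sec:dt}

\subsection{Processes}
Time runs over $[0,1]$. Fix $d\ge0$ and a standard Borel mark space $E$ with a finite measure $\nu$. A \emph{path} $y$ consists of a continuous function $w:[0,1]\to\mathbb R^d$ with $w_0=0$, together with a finite set of marked points $(s,e)\in(0,1]\times E$. Let $\Omega$ be the space of paths. Under the \emph{reference law} $\mu$, the two parts are a standard Brownian motion and an independent Poisson process of intensity $ds\,\nu(de)$.

The \emph{characteristics} of a process are its drift $\beta_t$ and its intensity $\lambda_t(e)$ relative to $\nu$. Their realised values form an element $h=(\beta,\lambda)$ of the Polish space
\[
\cH=L^2([0,1];\mathbb R^d)\times L^1_+([0,1]\times E).
\]
We also regard $h$ as a function of $t$ with values in $\mathbb R^d\times L^1(\nu)$. The associated likelihood is
\begin{equation}\label{eq:L}
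L_t(h;y)=\exp\Big\{\int_0^t\beta_s\cdot dw_s-\frac12\int_0^t|\beta_s|^2ds
+\int_0^t\!\!\int_E(1-\lambda_s)\,d\nu\,ds\Big\}
\prod_{(s,e)\in y,\ s\le t}\lambda_s(e).
\end{equation}

There are $m$ domain processes $X=(X^1,\dots,X^m)$, each with values in $\Omega$. (Nothing changes if $d$, $E$ and $\nu$ vary between processes.) The applied treatment is an element $a$ of a standard Borel space $\cA$ of functions of time. For functions defined only almost everywhere, agreement on an interval is understood in that sense.

\subsection{Mechanisms and regimes}
Call a map \emph{non-anticipating} if, for each $t$, inputs that agree on $[0,t)$ give outputs that agree on $[0,t)$.

\begin{defn}[DT model]
A \emph{mechanism} for $X^j$ is a non-anticipating Borel map $H^j:\Omega^m\times\cA\to\cH$. A \emph{regime} consists of a standard Borel randomiser $Z$, with law $\pi$, and a Borel map $g(x,z)\in\cA$ that is non-anticipating in $x\in\Omega^m$. The regime is \emph{static} if $g$ is constant.
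\end{defn}

In regime $g$ put
\[
h^j(x,z)=H^j\{x,g(x,z)\},\qquad \Lambda^j=L_1\{h^j(x,z);x^j\},\qquad R=\mu^m\otimes\pi .
\]
Limits of averages over $[t-1/k,t]$ give a predictable version of $h^j$, so $\Lambda^j$ is defined $R$-almost surely. We call $g$ \emph{proper}, or non-explosive, if $\int\prod_{j\in J}\Lambda^j\,dR=1$ for each $J\subseteq\{1,\dots,m\}$. Bounded drifts and bounded total jump rates suffice for this. The law of $(X,Z)$ in a proper regime is
\begin{equation}\label{eq:Pg}
dP_g=\Lambda^1\cdots\Lambda^m\,dR .
\end{equation}
By Girsanov's theorem \cite[Ch.~III]{js}, under $P_g$ the randomiser has law $\pi$ and $X^j$ has characteristics $h^j$.

The ingredients of \cite[\S8]{dawid20} appear as follows. We may take $X^1$ to be the \emph{intention-to-treat} process. The \emph{idle regime} is then the one that reads $a$ off $x^1$. Distributional consistency is built in, since the likelihoods of two regimes agree as long as their prescriptions do. \emph{Ignorability} says that $H^2,\dots,H^m$ do not depend on $x^1$: they may respond to the treatment applied, but not to the treatment intended.

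\subsection{Families of regimes}
Call $h\in\cH$ \emph{regulated} if it has a version with one-sided limits, in $\mathbb R^d\times L^1(\nu)$, at every time.

\begin{defn}[Tameness]
A family $\cG$ of regimes is \emph{tame} if there is a $\sigma$-compact set $\cK\subseteq\cH$ such that, for each $g\in\cG$ and each $j$, $R$-almost surely $h^j$ is regulated or lies in $\cK$.
\end{defn}

Tameness places no restriction on any individual regime, because a probability measure on $\cH$ is carried by a $\sigma$-compact set. Countable unions of tame families are tame. The family of \emph{all} regimes with regulated characteristics is tame.

\section{Potential outcomes}
\label{sec:po}

A given treatment path will typically be followed with probability zero. To give meaning to $Y=Y(A)$, we therefore need the potential outcomes to be jointly measurable in the treatment and the unit.

Let $U$ be a standard Borel random variable, independent of the randomisers. Let $X(a,u)$ be a Borel map with values in $\Omega^m\cup\{\partial\}$, where $\partial$ means ``undefined''. We call $x\in\Omega^m$ an \emph{outcome} of $(g,z)$ at $u$ if
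\begin{equation}\label{eq:fix}
x=X\{g(x,z),u\}.
\end{equation}
That is, $x$ is the potential response to the treatment that the regime prescribes on seeing $x$.

\begin{defn}[PO system]\label{def:po}
The pair $(U,X)$ is a \emph{PO system} for $\cG$ if the following hold.
\begin{description}
\item[(C) Consistency.] Let each of $g,g'$ be static or in $\cG$, and let $x,x'$ be outcomes of $(g,z),(g',z')$ at the same $u$. If $g(x,z)=g'(x,z')$ on $[0,t)$, then $x=x'$ on $[0,t]$.
\item[(L) Correct laws.] For each $g\in\cG$, almost surely $(g,Z)$ has an outcome $X^g$ at $U$, and $(X^g,Z)\sim P_g$.
\end{description}
\end{defn}

Applied to static regimes, (C) says that $X(\cdot,u)$ is non-anticipating where defined. Applied with $(g,z)=(g',z')$, it says that outcomes are unique. By (L), the value $\partial$ is almost surely not encountered in any regime of $\cG$.

We shall use two standard facts about standard Borel spaces \cite[\S\S14--15]{kechris}. First, a Borel relation having at most one solution for each argument defines a Borel function on a Borel domain. Secondly, if on a Borel set one Borel map is determined by another, then on that set it is a Borel function of the other.

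\begin{ex}\label{ex:dose}
A dose $A_t\in[0,1]$ is the drift of a monitored response:
\begin{equation}\label{eq:dose}
dY_t=A_t\,dt+dW_t .
\end{equation}
The obvious proposal is $U=W$ and $Y_t(a)=W_t+\int_0^ta_s\,ds$. This works for static regimes. However, Tsirelson \cite{ts75} (see \cite[Ch.~IX, \S3]{ry}) constructed a non-anticipating Borel functional $\tau$, with values in $[0,1]$, with the following property. The equation
\begin{equation}\label{eq:ts}
d\xi_t=\tau_t(\xi)\,dt+dB_t,\qquad \xi_0=0,
\end{equation}
has a weak solution, unique in law, and in no weak solution is $\xi$ a measurable function of the Brownian motion $B$. So the obvious proposal is not a PO system for the dosing rule $A=\tau(Y)$.
\end{ex}

\section{Existence}
\label{sec:exist}

\begin{theorem}\label{thm:exist}
For any mechanisms $H^1,\dots,H^m$ and any tame family $\cG$ of proper regimes, there is a PO system for $\cG$. It can be chosen so that $U=(U_1,\dots,U_m)$ has independent components and the following hold.
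\begin{enumerate}
\item[(i)] There are Borel maps $f_j$, with values in $\Omega\cup\{\partial\}$ and non-anticipating where defined, such that, for $x\in\Omega^m$,
\[
X(a,u)=x\quad\Longleftrightarrow\quad x^j=f_j(x^{-j},a,u_j)\quad(j=1,\dots,m).
\]
Among $a$ and the other processes $x^{-j}$, the map $f_j$ depends only on those on which $H^j$ depends.
\item[(ii)] For each $g\in\cG$ and each $j$, the $j$th component of $X^g$ still has characteristics $h^j(X^g,Z)$ when the filtration of $X^g$ is enlarged, at time $0$, by $Z$ and $(U_k:k\ne j)$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:proof}.
\end{proof}

\begin{cor}\label{cor:free}
Suppose that $X^1$ is the intention-to-treat process, that ignorability holds, and that $\cG$ in Theorem~\ref{thm:exist} contains the idle regime. Write $Y=(X^2,\dots,X^m)$. Then the observational data can be defined jointly with potential responses $\{Y(a):a\in\cA\}$ so that $Y=Y(A)$ almost surely, and the characteristics of $X^1$ are unchanged when all the potential responses are revealed at time $0$. The same potential responses generate the correct law in every regime of $\cG$.
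\end{cor}

\begin{proof}
By ignorability, the equations for $j\ge2$ in (i) involve neither $x^1$ nor $u_1$. They have at most one solution, by Lemma~\ref{lem:unique} below; call it $Y(a)$. The whole family $\{Y(a)\}$ is thus a function of $(U_2,\dots,U_m)$. Now apply (L), and (ii) with $j=1$.
\end{proof}

Corollary~\ref{cor:free} gives functional consistency and sequential ignorability in its strong, joint form. Any observational law of the form \eqref{eq:Pg}, with proper characteristics, can be brought under it: take $\cA=\Omega$ and substitute $a$ for $x^1$ in the characteristics. These assumptions therefore place no restriction on such a law.

\paragraph{Idea of the construction}
We approximate the characteristics by step functions whose values are announced in advance. At each level of approximation the feedback loop then contains a delay, so it has at most one solution. We pass from one level to the next by keeping the old path \emph{exactly}, unless the running minimum of the likelihood ratio between the levels falls below a single uniform variable. The chance of this is governed by the distance between the two laws, however many steps are involved.

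We show that the path is eventually kept for ever, and define the potential outcome as its final value. Any solution of the limiting equations solves the approximating equations at all high levels, and so inherits their uniqueness.

\begin{rem}
The equations take the form $X^j=\Phi\{H^j(X,A),U_j\}$, where $\Phi$ depends on the model only through $\cK$ and the reference law. In particular, for suitable $\cK$, the equation $\xi=\Phi\{\tau(\xi),U\}$ almost surely has exactly one solution, and this has the law prescribed by \eqref{eq:ts}.
\end{rem}

\begin{rem}
Baseline covariates can be included as further arguments of the mechanisms and regimes; in the proof they are parameters, just as $z$ is. Any process that is a non-anticipating Borel function of $(X,A)$ inherits potential outcomes.
\end{rem}

\section{Errors in real time}
\label{sec:fatal}

In Theorem~\ref{thm:exist} the errors are independent across processes. In discrete time we can also take them independent across time. The outcomes $Y,Y'$ of any two non-randomised regimes then satisfy
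\begin{equation}\label{eq:cross}
Y\cip Y'_{[0,t]}\mid Y_{[0,t]}
\quad\text{and}\quad
Y'\cip Y_{[0,t]}\mid Y'_{[0,t]}
\qquad\text{for all }t,
\end{equation}
because the future of each is a function of its own past and of errors not yet used. Property \eqref{eq:cross} says that learning what would have happened so far, under other management, does not help me to predict what will happen to my patient. We now show that it cannot be achieved in continuous time.

\begin{theorem}\label{thm:fatal}
In the model \eqref{eq:dose} there is a randomised regime $g$, using only the doses $0$ and $1$, with the following property. In any PO system for $\{g\}$, let $Y_z$ denote the outcome of $(g,z)$ at $U$. Then it is impossible for $(Y_z,Y_{z'})$ to satisfy \eqref{eq:cross} for $\pi\otimes\pi$-almost all $(z,z')$.
\end{theorem}

\begin{proof}
For $n\ge1$, call $(2^{-n},2^{-n+1}]$ block $n$, so that block $n+1$ immediately precedes block $n$. Divide block $n$ into $K_n$ cells of length $\Delta_n=2^{-n}/K_n$. Define $\epsilon_n$ by $\pr\{N(\Delta_n,\Delta_n)>0\}=\frac12+\epsilon_n$. For fixed $n$, $\epsilon_n$ is of order $K_n^{-1/2}$, so we can choose $K_n$ with
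\[
(1-\epsilon_n/2)^{K_n}\le4^{-n}.
\]
Let $s_n(y)\in\{0,1\}^{K_n}$ record the cells of block $n$ over which $y$ has a positive increment. The randomiser is $Z=(Z_1,Z_2,\dots)$, where the $Z_n$ are independent and $Z_n$ is a uniformly chosen function from $\{0,1\}^{K_{n+1}}$ to $\{0,1\}^{K_n}$. The regime gives, in the successive cells of block $n$, the doses listed in $Z_n\{s_{n+1}(y)\}$.

Suppose that \eqref{eq:cross} holds for almost all pairs. Fix $N$. Let $Z'_n=Z_n$ for $n\le N$, and let $Z'_n$ be drawn afresh for $n>N$. Since each $Z_n$ has finitely many values, the law of $(Z,Z')$ is absolutely continuous with respect to $\pi\otimes\pi$. So \eqref{eq:cross} holds conditionally on $(Z,Z')$. Write $S_n=s_n(Y_Z)$ and $S_n'=s_n(Y_{Z'})$.

Condition on $(Z,Z')$ and on both paths up to the start of a cell of block $n$. By (L) and \eqref{eq:cross}, each path has a positive increment over the cell with probability $\frac12$ if its dose is $0$, and $\frac12+\epsilon_n$ if its dose is $1$. When the doses differ, the two signs therefore agree with probability at most $1-\epsilon_n$. Let $D_n$ be the Hamming distance between $Z_n(S_{n+1})$ and $Z'_n(S'_{n+1})$. Conditioning successively through the block gives
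\begin{equation}\label{eq:ham}
\pr(S_n=S'_n\mid Z,Z',S_{n+1},S'_{n+1})\le(1-\epsilon_n)^{D_n}.
\end{equation}

Almost surely, outcomes exist for all the finitely many alterations of the first $n$ coordinates of $Z$ and $Z'$. By (C), these alterations do not affect the outcomes on $[0,2^{-n}]$. Hence $(S_{n+1},S'_{n+1})$ is independent of $(Z_n,Z'_n)$. Given the former pair, $D_n$ is thus binomial $(K_n,\frac12)$ whenever $n>N$ or $S_{n+1}\ne S'_{n+1}$. In either case the right-hand side of \eqref{eq:ham} has conditional mean $(1-\epsilon_n/2)^{K_n}\le4^{-n}$. It follows that
\begin{equation}\label{eq:third}
\pr(S_1=S'_1)\le\pr(S_{N+1}=S'_{N+1})
+\sum_{n=1}^N\pr(S_n=S'_n,\ S_{n+1}\ne S'_{n+1})\le\frac13 .
\end{equation}

On the other hand, $S_1$ is a finite-valued measurable function of $(Z,U)$. For large $N$ it therefore agrees, with probability at least $0.9$, with some function of $(Z_1,\dots,Z_N,U)$. Since $(Z',U)$ has the same law as $(Z,U)$, the variable $S'_1$ agrees with that same function with probability at least $0.9$. Thus $\pr(S_1=S'_1)\ge0.8$, contradicting \eqref{eq:third}.
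\end{proof}

\begin{rem}
The proof uses \eqref{eq:cross} only to compute the conditional law of the next increment. So it also rules out any PO system in which all the $Y_z$ are adapted to a common filtration and each $Y_z-\int g(Y_z,z)\,dt$ is a Brownian motion in that filtration. It makes no difference how much noise the filtration contains.
\end{rem}

The regime of Theorem~\ref{thm:fatal} is proper, so Theorem~\ref{thm:exist} does supply it with potential outcomes. Dawid \cite{dawid00} used the word ``fatalism'' for the view that responses are fixed in advance and merely uncovered by treatment. For this regime something of that view is forced: the past of one world must sometimes disclose part of the future of another.

\section{The role of noise}
\label{sec:noise}

In \eqref{eq:Pg} the laws of the domain processes are dominated by one measure. Some such condition is needed, as the following direct consequence of Tsirelson's theorem shows.

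Let the treatment $A$ be a Brownian path drawn in advance by the randomiser. With $\tau$ as in Example~\ref{ex:dose}, consider
\begin{equation}\label{eq:sigma}
dY_t=\tau_t(Y+A)\,dt+\kappa\,dW_t,\qquad Y_0=0 .
\end{equation}
For $\kappa=0$ we give $(Y,A)$ the law of $(\xi-B,B)$ in \eqref{eq:ts}. This is a legitimate DT specification. The law of $Y_{[0,t]}$ given $A$ depends only on $A_{[0,t]}$, because the future increments of $B$ are independent of the past of $(\xi,B)$. Definition~\ref{def:po} applies unchanged.

\begin{prop}
The model \eqref{eq:sigma} has a PO system for this regime if $\kappa>0$, and has none if $\kappa=0$.
\end{prop}

\begin{proof}
If $\kappa>0$ then $Y/\kappa$ has bounded drift, and Theorem~\ref{thm:exist} applies. Suppose there is a PO system when $\kappa=0$. By Fubini's theorem there is a $u$ such that, for Wiener-almost every $a$, the path $\xi=a+Y(a,u)$ is defined and satisfies \eqref{eq:ts} with $B=a$. By (C), $\xi$ is adapted to the completed filtration of $a$. It is thus a solution that is a function of its driving Brownian motion, which is impossible.
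\end{proof}

\section{Comparison with other approaches}
\label{sec:comp}

\subsection{Changes of measure}
Describing a continuous-time intervention by a likelihood ratio follows R{\o}ysland \cite{roy}, and the pattern of dependence among the $H^j$ is a local independence structure in the sense of Didelez \cite{did}. Theorem~\ref{thm:exist}(i) represents such a model by structural equations with the same, possibly cyclic, graph. Since $f_j$ takes whole paths as arguments, the theorem can also be read as a continuous-time form of Kuhn's \cite{kuhn} replacement of behaviour strategies by mixed strategies.

\subsection{Constructions of counterfactuals}
Besides Gill and Robins \cite{gr}, the closest work is \cite[Theorem~4]{visit}. It constructs a potential outcome process satisfying consistency and exchangeability for point process data with treatment assigned at visits, and refers to related work by Ryalen and colleagues. Lok \cite{lok} constructs variables that mimic counterfactual outcomes in conditional distribution. Sokol and Hansen \cite{sh} and Boeken and Mooij \cite{bm} treat stochastic differential equations as structural equations, under conditions giving unique strong solutions. Theorem~\ref{thm:exist} needs neither a discrete sequence of events nor strong solvability. Theorem~\ref{thm:fatal} shows that no choice of real-time driving noise could achieve the same generality.

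\subsection{Filtrations and couplings}
Theorem~\ref{thm:fatal} is a close relative of the discovery by Dubins, Feldman, Smorodinsky and Tsirelson \cite{dfst} that an equivalent change of measure can make a Brownian filtration non-Brownian. The use of small biases that are square-summable but not summable comes from that work, and the comparison of two nearly identical copies is Tsirelson's cosiness argument \cite{ts97}. Having a randomiser available makes our proof short. The distinction between non-anticipating kernels and mixtures of non-anticipating maps, which underlies \S\ref{sec:noise}, is discussed by Beiglb\"ock and Lacker \cite{bl}.

In the proof of Theorem~\ref{thm:exist}, each correction is a sequential rejection coupling, related to the maximal agreement couplings of \cite{mexit}. The use of rapidly converging step functions follows the pathwise approach to stochastic integration \cite{kar}. To our knowledge, iterating such couplings to obtain a uniquely solvable feedback equation is new.

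\section{Discussion}
\label{sec:disc}

For the models of \S\ref{sec:dt}, functional consistency, strong ignorability, individual-level exclusion restrictions and independence of errors across processes add nothing to the corresponding DT assumptions. Any conclusion about a tame family of regime distributions that follows from the former is already true under the latter. Independence of errors across time is different, since it can contradict a DT model with bounded drift.

The potential outcomes we construct are a mathematical device, and we do not suggest that their joint distribution has any empirical meaning. The regime of Theorem~\ref{thm:fatal} is likewise an idealisation, using infinitely many decisions.

Two questions remain. We do not know whether tameness can be dropped, so that one Borel system serves all proper regimes at once. Nor do we have a necessary and sufficient condition for existence in models that are not dominated.

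\appendix
\section{Proof of Theorem~\ref{thm:exist}}
\label{sec:proof}

Fix $\cK$ as in the definition of tameness. Call $h\in\cH$ \emph{good} if it is regulated or lies in $\cK$.

\subsection{Forecasting the characteristics}
Let $\Theta$ be a countable dense subset of $\mathbb R^d\times L^1_+(\nu)$ containing $\theta_0=(0,1)$. We choose it so that, for each $(b,l)\in\Theta$, $l$ is a function with values in $(0,\infty)$. Put
\[
\ell\{(b,l),(b',l')\}=|b-b'|^2+\|l-l'\|_{L^1(\nu)},
\qquad D(h,h')=\int_0^1\ell(h_t,h'_t)\,dt .
\]

A \emph{schedule} is a finite list of pairs $(t_k,\theta^{(k)})$, $k=1,\dots,K$, with rational $0=t_0<t_1<\dots<t_K=1$ and $\theta^{(k)}\in\Theta$. We say that the $k$th pair is \emph{announced} at time $t_{k-1}$. There are countably many schedules. A schedule $\sigma$ defines the step function equal to $\theta^{(k)}$ on $(t_{k-1},t_k]$. Formula \eqref{eq:L} then defines $L_t(\sigma;y)\in(0,\infty)$ for every path $y$.

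A \emph{forecaster} $c$ produces such pairs one after another from $h\in\cH$. The $k$th pair is a Borel function of the earlier pairs and of $h$ on $[0,t_{k-1})$. The resulting list $c(h)$ is either a schedule or infinite. If $h=h'$ on $[0,s)$, then $c(h)$ and $c(h')$ make the same announcements at all times up to and including $s$.

\begin{lemma}\label{lem:forecast}
There are forecasters $c^1,c^2,\dots$ such that, for each good $h$, every $c^n(h)$ is a schedule, and $D\{c^n(h),h\}\le8^{-n}$ for all large $n$.
\end{lemma}

\begin{proof}
Write $\cK$ as an increasing union of compact sets $\cK_r$. For $\delta$ a negative power of $2$, divide $(0,1]$ into cells of length $\delta$. Let $h^\delta$ equal $\theta_0$ on the first cell. On each later cell let it be the first element of $\Theta$ within norm distance $\delta$ of the average of $h$ over the preceding cell. Delayed averaging is a contraction on both $L^2$ and $L^1$, and converges strongly to the identity. Hence $D(h^\delta,h)\to0$ as $\delta\to0$, uniformly on compact sets.

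Fix $n$ and put $\epsilon=16^{-n}$. Choose powers of two $\delta_1>\delta_2>\cdots$ with $\delta_i\le\epsilon4^{-i}$ and $D(h^{\delta_i},h)\le\epsilon2^{-i}$ for $h\in\cK_{n+i}$. The forecaster $c^n$ works in phases, starting with phase $1$. In phase $i$ it announces successive cells of length $\delta_i$, with the values of $h^{\delta_i}$. At the end of a cell it moves to phase $i+1$ if the integral of $\{\ell(h^{\delta_i}_t,h_t)-\epsilon\}_+$ over the current phase exceeds $\epsilon2^{-i}$.

Let $h\in\cK_r$. A phase $i$ with $n+i\ge r$ is never left, so the list is finite. If $n\ge r$ the first phase is never left, and $D\{c^n(h),h\}\le\epsilon$.

Now let $h$ be regulated. It is bounded, so $\ell(h^\delta_t,h_t)\le C$ for a constant $C$ depending only on $h$. Moreover, after removing finitely many points, $[0,1]$ splits into intervals on which the oscillation of $h$ is as small as we please. Hence, for small $\delta$, we have $\ell(h^\delta_t,h_t)\le\epsilon$ outside a number of cells that is bounded as $\delta\to0$. For fixed $n$, the integral monitored in phase $i$ is therefore $O(4^{-i})$. So some phase is never left, and the list is finite. Allowing for the last cell of each phase,
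\[
D\{c^n(h),h\}\le\epsilon+\sum_{i\ge1}(\epsilon2^{-i}+C\delta_i)\le(2+C)16^{-n}.
\qedhere
\]
\end{proof}

\subsection{Successive corrections}
A single \emph{error} will consist of a path $Y_0\sim\mu$ and uniform variables $V_n,W_{n,k}$ on $[0,1]$, for $n,k\ge1$, all independent. Let $\sigma^0$ be the schedule with the single pair $(1,\theta_0)$.

\begin{lemma}\label{lem:couple}
For each $n\ge1$ and each tuple $\gamma=(\sigma^1,\dots,\sigma^n)$ of schedules there is a random path $Y_n(\gamma)$, a Borel function of $Y_0$ and $(V_i,W_{i,k}:i\le n,\ k\ge1)$, with the following properties.
\begin{enumerate}
\item[(a)] $Y_n(\gamma)$ has density $L_1(\sigma^n;\cdot)$ with respect to $\mu$.
\item[(b)] If corresponding schedules of $\gamma$ and $\gamma'$ make the same announcements before time $t$, then $Y_n(\gamma)=Y_n(\gamma')$ on $[0,t]$.
\item[(c)] Write $Y=Y_{n-1}(\sigma^1,\dots,\sigma^{n-1})$. Then $Y_n(\gamma)=Y$ whenever
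\[
V_n\le\inf_{0\le t\le1}\frac{L_t(\sigma^n;Y)}{L_t(\sigma^{n-1};Y)} .
\]
\end{enumerate}
Properties (b) and (c) hold for every value of the error.
\end{lemma}

\begin{proof}
We use induction on $n$, noting that $Y_0$ satisfies (a) and (b). Let $0=s_0<\dots<s_K=1$ be the common refinement of the partitions of all $n$ schedules. Identify a path $y$ with its segments $(y_1,\dots,y_K)$, where $y_k$ comprises its increments and points on $(s_{k-1},s_k]$. By (a), the segments of $Y$ are independent; call their laws $p_1,\dots,p_K$. Define
\[
M_k(y)=\frac{L_{s_k}(\sigma^n;y)}{L_{s_k}(\sigma^{n-1};y)},
\qquad I_k(y)=\min_{0\le i\le k}M_i(y).
\]
Both depend only on $y_1,\dots,y_k$. Also $M_0=1$ and $\int M_k\,dp_k=M_{k-1}$. Let $r_k(\cdot\mid y_1,\dots,y_{k-1})$ be the probability measure proportional to $(M_k-I_k)\,dp_k$, or $p_k$ if that measure is zero.

We build $Y'=Y_n(\gamma)$ segment by segment. On the event $G_k=\{V_n\le I_k(Y)\}$, copy the $k$th segment of $Y$. Otherwise use $W_{n,k}$ to draw the $k$th segment from $r_k$, given the earlier segments of $Y'$. The Borel sampling rule is chosen to depend on $\gamma$ only through $s_0,\dots,s_k$ and the values of $\sigma^{n-1},\sigma^n$ on $(0,s_k]$. The events $G_k$ decrease, so on $G_k$ the first $k$ segments are all copied. This proves (c).

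For (a), we show by induction on $k$ that the first $k$ segments of $Y'$ have density $M_k$ with respect to $p_1\otimes\dots\otimes p_k$. The contribution of $G_k$ to this density is $I_k$. Its contribution to the density of the first $k-1$ segments is therefore $\int I_k\,dp_k$, and that of its complement is
\[
M_{k-1}-\int I_k\,dp_k=\int(M_k-I_k)\,dp_k .
\]
This is the normalising constant of $r_k$. So the complement contributes $M_k-I_k$ to the density of the first $k$ segments, making a total of $M_k$. Taking $k=K$ gives (a).

For (b), let $t\in(s_{k-1},s_k]$. The announcements made before $t$ determine $s_0,\dots,s_k$, and no further announcement is made before $s_k$. By (b) at level $n-1$, they determine $Y$ on $[0,s_k]$. They also determine $M_i$, $I_i$ and the sampling rules for $i\le k$. Hence they determine $Y'$ on $[0,s_k]$.
\end{proof}

For a value $u$ of the error, define
\[
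\Phi_n(h,u)=Y_n\{c^1(h),\dots,c^n(h)\}
\]
if these $n$ lists are all schedules, and $\Phi_n(h,u)=\partial$ otherwise. Set $\Phi(h,u)=y$ if $\Phi_n(h,u)=y\in\Omega$ for all large $n$, and $\Phi(h,u)=\partial$ if there is no such $y$. All these maps are Borel.

Let $U_1,\dots,U_m$ be independent errors. Given a non-anticipating map $h=(h^1,\dots,h^m):\Omega^m\to\cH^m$, consider the equations
\begin{equation}\label{eq:sys}
x^j=\Phi\{h^j(x),u_j\}\qquad(j=1,\dots,m)
\end{equation}
for $x\in\Omega^m$. The \emph{level-$n$ equations} are obtained on replacing $\Phi$ by $\Phi_n$. By definition, $x$ solves \eqref{eq:sys} if and only if it solves the level-$n$ equations for all large $n$.

\subsection{Uniqueness}
\begin{lemma}\label{lem:unique}
Let $x$ and $x'$ solve the level-$n$ equations for non-anticipating maps $h$ and $h'$ respectively, at the same $(u_1,\dots,u_m)$. If $h(x)=h'(x)$ on $[0,t)$, then $x=x'$ on $[0,t]$. The same holds for \eqref{eq:sys}. In particular, each system has at most one solution.
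\end{lemma}

\begin{proof}
Let $s$ be the largest number in $[0,t]$ such that $x=x'$ on $[0,s)$. On $[0,s)$ we have $h'(x')=h'(x)=h(x)$. So the two collections of schedules make the same announcements up to and including time $s$.

If $s=1$ the schedules coincide, and $x=x'$. Otherwise, being finite, they make the same announcements before some $s'>s$. Lemma~\ref{lem:couple}(b) gives $x=x'$ on $[0,s']$. By maximality $s=t$, and the claim follows. For \eqref{eq:sys}, take $n$ large. For uniqueness, take $h=h'$ and $t=1$.
\end{proof}

\subsection{Existence and distribution}
Now let $h(x,z)$ be Borel, and non-anticipating in $x$, with each $h^j$ good $R$-almost surely. Put
\[
L^j_t=L_t(h^j;x^j),\qquad L^{j}_{n,t}=L_t\{c^n(h^j);x^j\},\qquad \Lambda^j=L^j_1 .
\]
Let $\Lambda^j_n=L^j_{n,1}$ if $c^1(h^j),\dots,c^n(h^j)$ are all schedules, and $\Lambda^j_n=0$ otherwise.

\begin{lemma}\label{lem:conv}
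$R$-almost surely on $\{\Lambda^j>0\}$,
\[
\sum_n\ \sup_t|\log L^j_{n,t}-\log L^j_t|<\infty .
\]
\end{lemma}

\begin{proof}
Write $h^j=(\beta,\lambda)$, and let $(\beta^n,\lambda^n)$ be the step function given by $c^n(h^j)$. It is predictable, since each step is announced at its start. Let $\zeta_n$ be the first time at which its accumulated loss $\int\ell\,dt$ against $h^j$ exceeds $8^{-n}$, with $\zeta_n=1$ if there is no such time. The accumulated loss is continuous. So Doob's inequality, and Markov's inequality with the compensation formula, give
\begin{align*}
R\Big\{\sup_{t\le\zeta_n}\Big|\int_0^t(\beta^n-\beta)\cdot dw\Big|>2^{-n}\Big\}&\le4^n8^{-n},\\
R\Big\{\sum_{(s,e)\in x^j,\ s\le\zeta_n}|\lambda^n_s(e)-\lambda_s(e)|>2^{-n}\Big\}&\le2^n8^{-n}.
\end{align*}
By Lemma~\ref{lem:forecast} and the Borel--Cantelli lemma, almost surely, for all large $n$, we have $D\{c^n(h^j),h^j\}\le8^{-n}$, $\zeta_n=1$, and neither displayed event occurs.

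For such $n$, the differences between the two Lebesgue integral terms of \eqref{eq:L} are at most $\|\beta\|_28^{-n/2}+8^{-n}$ and $8^{-n}$ respectively, uniformly in $t$. Finally, $x^j$ has finitely many points, and on $\{\Lambda^j>0\}$ the intensity $\lambda$ is positive at each. So the differences of log-intensities there are $O(2^{-n})$. All these bounds are summable.
\end{proof}

\begin{lemma}\label{lem:law}
Suppose also that $\Lambda=\prod_j\Lambda^j$ has $\int\Lambda\,dR=1$. Then almost surely \eqref{eq:sys}, with $h=h(\cdot,Z)$ and $u_j=U_j$, has a solution $X$, and $(X,Z)$ has density $\Lambda$ with respect to $R$.
\end{lemma}

\begin{proof}
Let $X^{(n)}$ be the level-$n$ solution, when it exists. For a collection $\gamma=(\gamma_1,\dots,\gamma_m)$ of $n$-tuples of schedules, put
\[
C_\gamma=\big\{(x,z):(c^1,\dots,c^n)\{h^j(x,z)\}=\gamma_j\text{ for all }j\big\},
\qquad Y_\gamma=\big(Y^1_n(\gamma_1),\dots,Y^m_n(\gamma_m)\big),
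\]
where $Y^j_n$ is built from $U_j$. The sets $C_\gamma$ are disjoint and countable in number. By Lemma~\ref{lem:unique}, for any Borel set $\Gamma$,
\[
\{X^{(n)}\text{ exists},\ (X^{(n)},Z)\in\Gamma\cap C_\gamma\}
=\{(Y_\gamma,Z)\in\Gamma\cap C_\gamma\}.
\]
For fixed $\gamma$, the components of $Y_\gamma$ and $Z$ are independent, with laws given by Lemma~\ref{lem:couple}(a) and $\pi$. Summing over $\gamma$ yields
\begin{equation}\label{eq:level}
\pr\{X^{(n)}\text{ exists},\ (X^{(n)},Z)\in\Gamma\}=\int_\Gamma\prod_j\Lambda^j_n\,dR .
\end{equation}

Where all the $h^j$ are good, define $q^j_i(x,z)=\inf_t L^j_{i,t}/L^j_{i-1,t}$. This is at most $1$, as we see by taking $t=0$. Suppose that
\[
V^j_i\le q^j_i(X^{(n)},Z)\qquad\text{for all $j$ and all $i>n$}.
\]
Repeated use of Lemma~\ref{lem:couple}(c) shows that $X^{(n)}$ then solves the equations at every later level, and hence solves \eqref{eq:sys}. The variables $V^j_i$ with $i>n$ are independent of $Z$ and of everything used to construct $X^{(n)}$. So \eqref{eq:level} gives, for every $n$,
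\begin{equation}\label{eq:key}
\pr\{X\text{ exists},\ (X,Z)\in\Gamma\}\ge\int_\Gamma\prod_j\Big(\Lambda^j_n\prod_{i>n}q^j_i\Big)\,dR .
\end{equation}
By Lemma~\ref{lem:conv}, almost surely on $\{\Lambda>0\}$ we have $\Lambda^j_n\to\Lambda^j$ and $\sum_i|\log q^j_i|<\infty$. The integrand in \eqref{eq:key} therefore tends to $\Lambda$ on that set. By Fatou's lemma, the left-hand side is at least $\int_\Gamma\Lambda\,dR$. A measure of total mass at most one that dominates a probability measure must equal it.
\end{proof}

\subsection{Completion of the proof}
Define $X(a,u)$ to be the solution of \eqref{eq:sys} with $h^j(x)=H^j(x,a)$, or $\partial$ if there is none. By Lemma~\ref{lem:unique} this is well defined and Borel. A path $x$ satisfies \eqref{eq:fix} exactly when it solves \eqref{eq:sys} with $h^j(x)=H^j\{x,g(x,z)\}$. So (C) follows from Lemma~\ref{lem:unique}, and (L) from Lemma~\ref{lem:law}.

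For (i), let $f_j(x^{-j},a,u_j)$ be the solution $x^j$, if any, of the single equation $x^j=\Phi\{H^j(x,a),u_j\}$. Lemma~\ref{lem:unique}, with $m=1$, shows that it is unique and non-anticipating. The other assertions of (i) are immediate.

For (ii), fix $g\in\cG$ and take $j=1$ without loss of generality. Write $X=X^g$ and $T=(Z,U_2,\dots,U_m)$. Consider also the system in which $h^1$ is replaced by the constant $\theta_0$. Its likelihood is $\prod_{j\ge2}\Lambda^j$, which integrates to one because $g$ is proper. By Lemma~\ref{lem:law} it almost surely has a solution $\tilde X$. The component $\tilde X^1=\Phi(\theta_0,U_1)$ has law $\mu$ and is independent of $T$. We claim that, for bounded Borel $\psi\ge0$,
\begin{equation}\label{eq:tilt}
\E\,\psi(X,T)=\E\{\psi(\tilde X,T)\,\Lambda^1(\tilde X,Z)\}.
\end{equation}

Let $F_n(y,T)$ be the unique $x$, if any, that has $x^1=y$ and satisfies the level-$n$ equations for $j\ge2$. The solution $X^{(n)}$ exists, with schedules $\gamma_1$ for its first component, exactly when $x=F_n\{Y^1_n(\gamma_1),T\}$ exists and $(c^1,\dots,c^n)\{h^1(x,Z)\}=\gamma_1$. In that case $X^{(n)}=x$. Since $Y^1_n(\gamma_1)$ is independent of $T$, Lemma~\ref{lem:couple}(a) and summation over $\gamma_1$ give
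\[
\E\,\psi(X^{(n)},T)=\E\big[\psi\{F_n(\tilde X^1,T),T\}\,\Lambda^1_n\{F_n(\tilde X^1,T),Z\}\big],
\]
where undefined terms count as zero.

Almost surely, $X^{(n)}=X$ and $F_n(\tilde X^1,T)=\tilde X$ for all large $n$. The law of $(\tilde X,Z)$ is absolutely continuous with respect to $R$, so Lemma~\ref{lem:conv} gives $\liminf_n\Lambda^1_n(\tilde X,Z)\ge\Lambda^1(\tilde X,Z)$. Fatou's lemma now yields ``$\ge$'' in \eqref{eq:tilt}. Both sides equal one when $\psi=1$, so equality holds for all $\psi$.

Finally, apply Lemma~\ref{lem:unique} to the equations for $j\ge2$, with the first component as a parameter. It shows that $\tilde X_{[0,t]}$ is almost surely a Borel function of $T$ and $\tilde X^1_{[0,t]}$. Hence $\tilde X^1$ consists of a Brownian motion and a Poisson process with respect to the completed filtration generated by $T$ and $\tilde X$. The stochastic integral in $\Lambda^1$ is unchanged by passing to this filtration. By \eqref{eq:tilt} and Girsanov's theorem, $X^1$ has characteristics $h^1(X,Z)$ with respect to the filtration generated by $T$ and $X$. This is (ii). \qed

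\end{document}
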